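\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[example]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

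\begin{document}

\title[Dimension-free $L^2$-stability]{Dimension-free $L^2$-stability for the Brascamp-Lieb inequality under convexity of the moment measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the variance Brascamp-Lieb inequality on $\R^n$ is $L^2$-stable with constant $2+2\sqrt2$ whenever the moment measure $e^{-W}$ of the potential $V$ is log-concave. By contrast, a dimension-free super-Brascamp-Lieb inequality does not prevent the stability constant from growing linearly in $n$. For smooth $V$ with complete Hessian metric and $W+\kappa V^*$ convex, we obtain dimension-free stability if $\kappa<1$ and a dimension-free super-Brascamp-Lieb inequality if $\kappa<3$. In this class, $L^2$-stability with a constant depending on $\kappa$ and $n$ holds for $\kappa<3$ and can fail for $\kappa=3$.
\end{abstract}

\maketitle

\section{Introduction and main results}

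This paper concerns the role of the dimension in $L^2$-stability estimates for the variance Brascamp-Lieb inequality \cite{BL76}. Let $d\mu_V=e^{-V}dx$ be a probability measure on an open convex set $\Omega\subset\R^n$, with $V\in\cC^2(\Omega)$ and $V''>0$. Primes denote gradients and Hessian matrices. The inequality reads
\begin{equation}\label{eq:BL}
\Var_{\mu_V}(f)\le \cE(f)\coloneqq\int\Gamma(f)\,d\mu_V,\qquad \Gamma(f)\coloneqq\inner{(V'')^{-1}f',f'},
\end{equation}
for $f$ in the space $\cD$ of functions in $L^2(\mu_V)\cap H^1_{\mathrm{loc}}(\Omega)$ with $\cE(f)<\infty$. Its mean zero extremisers have the form $f_\theta=\inner{\theta,V'}$, $\theta\in\R^n$. Let $\delta(f)=\cE(f)-\Var_{\mu_V}(f)$ be the deficit. We call \eqref{eq:BL} \emph{$L^2$-stable with constant $C_2$} if for each $f\in\cD$ of mean zero there is $\theta\in\R^n$ with
\begin{equation}\label{eq:L2}
\int\abs{f-f_\theta}^2d\mu_V\le C_2\,\delta(f).
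\end{equation}

We begin with what is known. Remainder terms in \eqref{eq:BL} were found by Harg\'e \cite{Har08} and by Bolley, Gentil and Guillin \cite{BGG18}. Cordero-Erausquin \cite[Proposition~1.6]{CE17} obtained estimates of the form \eqref{eq:L2} with constants depending on $V$; see also \cite{Liv24}, and \cite{LLR26} for monomial and homogeneous weights. Machado and Ramos \cite[Theorem~1.1]{MR25} proved an $L^1$-estimate which is uniform in the potential: for locally Lipschitz $f\in L^2(\mu_V)$ of mean zero,
\begin{equation}\label{eq:L1}
\min_{\theta\in\R^n}\int\abs{f-f_\theta}\,d\mu_V\le C_1(n)\sqrt{\delta(f)},
\end{equation}
where $C_1(n)$ depends only on $n$. They also showed that no such uniform estimate holds in $L^p$ for $p>1$ \cite[Theorem~3.5]{MR25}. B\"or\"oczky, Qiu and Roberto \cite{BQR26} introduced the \emph{super-Brascamp-Lieb inequality}
\begin{equation}\label{eq:SBL}
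\int f^2d\mu_V\le\beta\,\cE(f)+s\left(\int\abs f\,d\mu_V\right)^2,
\end{equation}
modelled on the super-Poincar\'e inequality of Wang \cite{Wan00}. They showed that if \eqref{eq:SBL} holds with some $\beta<1$, then \eqref{eq:L1} improves to \eqref{eq:L2} with $C_2=(\beta+sC_1(n)^2)/(1-\beta)$. One source of \eqref{eq:SBL} is the entropic Brascamp-Lieb inequality of Bobkov and Ledoux \cite{BL00},
\begin{equation}\label{eq:EBL}
\Ent_{\mu_V}(f^2)\le C\,\cE(f).
\end{equation}
Indeed $\Ent(f^2)\ge\norm f_2^2\log(\norm f_2^2/\norm f_1^2)$ by Jensen's inequality, so \eqref{eq:EBL} gives \eqref{eq:SBL} with $\beta=C/\log s$ for every $s>1$.

The inequality \eqref{eq:BL} is dimension-free, and it is shown in \cite{BQR26} that \eqref{eq:EBL} and its relatives tensorise without loss. Yet their stability constant depends on $n$, through $C_1(n)$. This suggests the following question. \emph{Does a dimension-free super-Brascamp-Lieb inequality imply dimension-free $L^2$-stability, and if not, which property of $V$ does?}

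The first part has a negative answer. In Theorem~\ref{thm:example} we give, for each even $n\ge12$, a smooth potential on $\R^n$ which satisfies \eqref{eq:EBL} with $C=37$ but has $C_2\ge(n-10)/16$.

Our answer to the second part uses the \emph{moment measure} $\nu_V$, the image of $\mu_V$ under $V'$ \cite{CEK15}. It has a density $e^{-W}$ on the open set $\Omega^*=V'(\Omega)$, where
\begin{equation}\label{eq:MA}
W(V')=V+\log\det V''.
\end{equation}
Our main result, Theorem~\ref{thm:main}, asserts that if $\Omega=\R^n$ and $\nu_V$ is log-concave, then \eqref{eq:L2} holds with
\[
C_2=2+2\sqrt2
\]
in every dimension. No product structure, symmetry or bound on $V''$ is assumed.

Log-concavity of $\nu_V$ is one point on a scale. For $\kappa\ge-1$, let $\cV_\kappa$ be the class of potentials $V\in\cC^\infty(\Omega)$ as above, in all dimensions, for which the Riemannian metric $V''$ on $\Omega$ is complete and
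\begin{equation}\label{eq:kappa}
(W+\kappa V^*)''\ge0\quad\text{on }\Omega^*,
\end{equation}
where $V^*$ is the Legendre transform of $V$. Completeness holds, for instance, if $V$ is uniformly convex on $\R^n$. Set
\[
\gamma_\kappa\coloneqq\sqrt{\frac{1+\kappa^2}2}-\frac{1+\kappa}2,\qquad
\beta_\kappa\coloneqq\begin{cases}0,&-1\le\kappa\le1,\\[2pt] 8(\kappa-1)/(\kappa+1)^2,&1\le\kappa\le3.\end{cases}
\]
Note that $\gamma_\kappa>0$ for $\kappa<1$, and that $\beta_\kappa<1=\beta_3$ for $\kappa<3$. We prove the following for $V\in\cV_\kappa$.
\begin{itemize}
\item If $\kappa<1$, then \eqref{eq:L2} holds with $C_2=1/\gamma_\kappa$ (Theorem~\ref{thm:main}).
\item If $\kappa<3$, then \eqref{eq:SBL} holds for every $\beta>\beta_\kappa$, with $s$ depending only on $\kappa$ and $\beta$. Moreover \eqref{eq:L2} holds with $C_2=C(n)/(3-\kappa)^2$ (Theorem~\ref{thm:super}).
\item The value $\beta_\kappa$ and the rate $(3-\kappa)^{-2}$ are optimal. The measure $xe^{-x}dx$ on $(0,\infty)$ has $\kappa=3$ and is not $L^2$-stable (Proposition~\ref{prop:gamma}).
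\end{itemize}
In \cite[\S3]{BQR26} the authors anticipate a threshold measure, and a threshold kind of convexity, separating \eqref{eq:BL} from \eqref{eq:SBL}. The last two items identify both within the scale \eqref{eq:kappa}.

The proofs study the diffusion operator $A$ associated with $\cE$, for which \eqref{eq:L2} means that there is a gap in the spectrum above the eigenvalue $1$. The geometry of $A$ was developed by Klartag \cite{Kla14} and Kolesnikov \cite{Kol14}. Kolesnikov and Milman \cite[\S4]{KM16} used it to prove \eqref{eq:EBL} through the Bakry-\'Emery criterion. Their argument gives $C=4/(1-\kappa)$ on $\cV_\kappa$ for $\kappa<1$, so our statement on \eqref{eq:SBL} is new only for $\kappa\ge1$. More recently, Bochner formulas for $A$ have led to a short proof of the Kannan-Lov\'asz-Simonovits conjecture \cite{KLS26} and to the proof of the logarithmic Brunn-Minkowski inequality in \cite{OAI26}. Lemma~\ref{lem:tensor} below is a form of the tensor estimate of \cite[Lemma~6.1]{OAI26}; see also \cite{LSX26,HZ26}. That estimate was designed to prove inequalities for the target measure of the moment map. We combine it with two classical Bochner formulas to obtain a polynomial inequality on the spectrum of $A$. We are not aware of an earlier dimension-free bound for the gap above $1$ under \eqref{eq:kappa}, even for $\kappa=0$.

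Dimension-free stability is proved in \S2. The threshold $\kappa=3$ and the counterexamples are the subject of \S3.

\section{Dimension-free $L^2$-stability for the variance Brascamp-Lieb inequality}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
The Brascamp-Lieb inequality is $L^2$-stable
\begin{itemize}
\item[(i)] with constant $1/\gamma_\kappa$, if $V\in\cV_\kappa$ and $-1\le\kappa<1$;
\item[(ii)] with constant $1/\gamma_0=2+2\sqrt2$, if $V\in\cC^2(\R^n)$, $V''>0$ and $\nu_V$ is log-concave.
\end{itemize}
\end{theorem}

Completeness is not assumed in Item (ii).

\begin{example}
Gaussian potentials belong to $\cV_{-1}$, and the Hermite expansion shows that $\gamma_{-1}=1$ is optimal. For $V=a\cosh x+\mathrm{const}$, $a>0$, one has $W=\tau+\log\tau+\mathrm{const}$ with $\tau(y)=\sqrt{a^2+y^2}=1/(V^*)''(y)$. Hence $\tau W''\ge-1/\tau\ge-1/a$ and $V\in\cV_{1/a}$. Each class $\cV_\kappa$ is closed under products and invertible affine maps.
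\end{example}

\begin{example}
The uniform measure on any centred convex body is the moment measure of a smooth potential on $\R^n$ \cite{BB13}, to which Item (ii) applies. This includes the K\"ahler-Einstein potentials of toric Fano manifolds. The potential $V=e^{\abs x}-\abs x+\mathrm{const}$ has moment measure $\frac12e^{-\abs y}dy$. Here the even function $f=(V')^2-2$ has variance $20$ and energy $32$, so the constant in Item (ii) cannot be taken smaller than $5/3$.
\end{example}

\subsection{Bochner formulas}

In this subsection $V\in\cV_\kappa$ for some $\kappa\ge-1$. We use both the coordinates $x\in\Omega$ and $y=V'(x)\in\Omega^*$, and write $f(x)=F(y)$, $g(x)=G(y)$. Primes on $f,g,V$ refer to $x$, and primes on $F,G,W$ refer to $y$. Put $\tau=V''(x)=((V^*)''(y))^{-1}$, so that $f'=\tau F'$. Then \eqref{eq:kappa} says that
\[
R\coloneqq\tau^{1/2}W''\tau^{1/2}\ge-\kappa I.
\]
Let $\partial_k=\partial/\partial y_k$, and let $\partial_k^*=-\partial_k+\partial_kW$ be its adjoint in $L^2(\nu_V)$. Repeated indices are summed. Integrating by parts in each coordinate system, we see that the operator associated with $\cE$ is
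\begin{equation}\label{eq:A}
Af=\inner{y,F'}-\tr(\tau F'')=\partial_k^*(\tau_{kl}\partial_lF)=\inner{W',f'}-\tr(\tau^{-1}f'').
\end{equation}
In particular $Af_\theta=f_\theta$ pointwise, and $\partial_k^*\tau_{ik}=y_i$.

We use three standard facts about complete weighted manifolds. The space $\cC_c^\infty(\Omega)$ is dense in $\cD$. The operators $A$ and $A^2$ are essentially self-adjoint on $\cC_c^\infty(\Omega)$; this is Chernoff's theorem \cite{Che73} applied to $d+d^*$, with the adjoint taken for $\mu_V$. Finally, $e^{-tA}$ is a contraction of $L^1(\mu_V)$. We write $\norm\cdot_p$ for the norm of $L^p(\mu_V)$, and matrices carry the Hilbert-Schmidt norm.

Each coordinate system provides a Hessian. We normalise them as
\[
Hf\coloneqq\tau^{-1/2}f''\tau^{-1/2},\qquad Kf\coloneqq\tau^{1/2}F''\tau^{1/2}.
\]
The first lemma is classical; compare \cite{Kla14,Kol14}.

\begin{lemma}\label{lem:bochner}
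For $f\in\cC_c^\infty(\Omega)$,
\[
\norm{Kf}_2^2=\norm{Af}_2^2-\cE(f)\qquad\text{and}\qquad\norm{Hf}_2^2\le\norm{Af}_2^2+\kappa\,\cE(f).
\]
\end{lemma}

\begin{proof}
For a smooth function $U$ and a smooth compactly supported vector field $u$, two integrations by parts give
\[
\int(\inner{U',u}-\dv u)^2e^{-U}=\int\left(\inner{U''u,u}+\tr((Du)^2)\right)e^{-U}.
\]
For the first claim, work in the variable $x$ with $U=V$ and $u=F'$, so that $Du=F''\tau$. For the second, work in the variable $y$ with $U=W$ and $u=f'$. Then $Du=f''\tau^{-1}$ and $\inner{W''u,u}\ge-\kappa\Gamma(f)$. In both cases $\inner{U',u}-\dv u=Af$ by \eqref{eq:A}.
\end{proof}

\begin{lemma}\label{lem:gap}
If $A$ has no spectrum in $(1,1+\gamma)$, then \eqref{eq:L2} holds with $C_2=1/\gamma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bochner}, $\norm{Af}_2^2\ge\cE(f)$ on $\Dom(A)$, so the spectrum lies in $\{0\}\cup[1,\infty)$. The kernel of $A$ consists of the constants. Suppose that $Af=f$, and choose $f_k\in\cC_c^\infty$ tending to $f$ in the graph norm. Then $\norm{Kf_k}_2\to0$, so $F''=0$ in the sense of distributions. Thus $F$ is affine on the connected set $\Omega^*$, and $Af=f$ forces $f=f_\theta$ for some $\theta$. Now let $f\in\cD$ have mean zero, and let $f_\theta$ be its orthogonal projection on $\ker(A-1)$. The spectral theorem gives $\delta(f)\ge\gamma\norm{f-f_\theta}_2^2$.
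\end{proof}

The next lemma links the two Hessians. As explained in the introduction, the computation goes back to \cite{OAI26}. We prove it in the form that we need.

\begin{lemma}\label{lem:tensor}
Let $f\in\cC_c^\infty(\Omega)$ and $g=(A-1)f$. Then
\[
2\int\tr(Kf\,Hg)\,d\mu_V\ge\int\tr\left((I+R)(Kf)^2\right)d\mu_V.
\]
\end{lemma}

\begin{proof}
Let $N,\sigma$ be smooth matrix fields on $\Omega^*$, with $N$ compactly supported, and let $u_i=\partial_k^*\sigma_{ik}$. Since $\partial_j\partial_k^*=\partial_k^*\partial_j+\partial_j\partial_kW$, we have
\begin{equation}\label{eq:parts}
\int N_{ji}\,\partial_ju_i\,d\nu_V=\int\partial_kN_{ji}\,\partial_j\sigma_{ik}\,d\nu_V+\int\tr(N\sigma W'')\,d\nu_V.
\end{equation}
We apply this twice, with $M=\tau F''$.

First take $N=M$ and $\sigma=M\tau$. The tensor $\tau_{kl}\partial_l\tau_{ij}$ is the third derivative of $V$ in $x$, so it is symmetric in $i,j,k$. Writing subscripts for the derivatives of $F$, we find
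\[
u_i=M_{il}y_l-\tau_{lk}\partial_kM_{il}=\tau_{ia}\left(F_{al}y_l-\tau_{lk}F_{alk}-(\partial_a\tau_{lk})F_{lk}\right)=\tau_{ia}\partial_aG,
\]
because $G=\inner{y,F'}-F-\tr(\tau F'')$. Thus $u=g'$, and $N_{ji}\partial_ju_i=\tr(F''g'')=\tr(Kf\,Hg)$.

Next take $N=M^2$ and $\sigma=\tau$. Then $u=y$ and $N_{ji}\partial_ju_i=\tr(M^2)=\abs{Kf}^2$.

In both cases $\tr(N\sigma W'')=\tr(R(Kf)^2)$. Twice the first instance of \eqref{eq:parts} minus the second is
\[
2\int\tr(Kf\,Hg)\,d\nu_V-\int\tr\left((I+R)(Kf)^2\right)d\nu_V=\int Q\,d\nu_V,
\]
where
\[
Q=2\,\partial_kM_{ji}\,\partial_j(M\tau)_{ik}-\partial_k(M^2)_{ji}\,\partial_j\tau_{ik}.
\]
We claim that $Q\ge0$ pointwise. A linear change of variables $y\mapsto Ty$, $x\mapsto T^{-\top}x$ replaces $\tau$ by $T\tau T^\top$ and $M$ by $TMT^{-1}$, and so leaves $Q$ unchanged. We may therefore assume that $\tau=I$ and $F''=\diag(b_1,\dots,b_n)$ at the point considered. There, $c_{ijk}=\partial_k\tau_{ij}$ is symmetric in all its indices and, without summation,
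\[
\partial_kM_{ji}=F_{ijk}+b_ic_{ijk},\qquad\partial_j(M\tau)_{ik}=F_{ijk}+(b_i+b_k)c_{ijk},
\]
while $\partial_k(M^2)_{ji}=(b_i+b_j)\partial_kM_{ji}$. Hence
\begin{align*}
Q&=\sum_{i,j,k}(F_{ijk}+b_ic_{ijk})\left(2F_{ijk}+(b_i+2b_k-b_j)c_{ijk}\right)\\
&=\sum_{i,j,k}(F_{ijk}+b_ic_{ijk})\left(2F_{ijk}+(b_i+b_j)c_{ijk}\right)
=\frac12\sum_{i,j,k}\left(2F_{ijk}+(b_i+b_j)c_{ijk}\right)^2.
\end{align*}
The second equality uses the symmetry in $j,k$, and the third the symmetry in $i,j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\rho=(1-\kappa)/2>0$. Let $f\in\cC_c^\infty$ and $g=(A-1)f$. Since $I+R\ge2\rho I$, Lemma~\ref{lem:tensor} and the Cauchy-Schwarz inequality give $\rho\norm{Kf}_2\le\norm{Hg}_2$. By Lemma~\ref{lem:bochner},
\[
\rho^2\left(\norm{Af}_2^2-\cE(f)\right)\le\norm{Ag}_2^2+\kappa\,\cE(g).
\]
Both sides are continuous in the graph norm of $A^2$, so the inequality extends to $\Dom(A^2)$. By the spectral theorem, every $\lambda$ in the spectrum of $A$ satisfies
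\[
\lambda(\lambda-1)\left[(\lambda-1)(\lambda+\kappa)-\rho^2\right]\ge0.
\]
The number $\gamma_\kappa$ is the positive root of $\gamma(\gamma+1+\kappa)=\rho^2$, so the bracket is negative for $1<\lambda<1+\gamma_\kappa$. Lemma~\ref{lem:gap} concludes the proof.
\end{proof}

\subsection{Log-concave moment measures}

For Item (ii) we approximate $V$ by members of $\cV_0$, using three known results.
\begin{itemize}
\item[(a)] A probability measure with finite first moment and barycentre $0$, not supported in a hyperplane, is the moment measure of an essentially continuous convex function $\R^n\to\R\cup\{+\infty\}$, unique up to translation \cite[Theorem~2]{CEK15}. Essential continuity means that the function is lower semicontinuous and its set of discontinuities is $\mathcal H^{n-1}$-null.
\item[(b)] The Brenier map between two positive probability densities on $\R^n$ of class $\cC^{j,\alpha}_{\mathrm{loc}}$, $j\ge0$, $0<\alpha<1$, is of class $\cC^{j+1,\alpha}_{\mathrm{loc}}$. This is Caffarelli's regularity theory, in the form given in \cite{CEF19}.
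\item[(c)] If the measure in (a) is $e^{-W}dy$ with $W''\le kI$ on $\R^n$, then its potential is $k^{-1}$-strongly convex \cite[Theorem~5.10]{MR25}.
\end{itemize}

\begin{lemma}\label{lem:approx}
Let $V$ be as in Theorem~\ref{thm:main}(ii), and let $\nu_k$ be the convolution of $\nu_V$ with the centred Gaussian of covariance $I/k$. There are $V_k\in\cV_0$, defined on $\R^n$, with $\nu_{V_k}=\nu_k$ and such that $V_k\to V$ locally uniformly along a subsequence.
\end{lemma}

\begin{proof}
The measure $\nu_k=e^{-W_k}dy$ is centred, with $W_k$ smooth and $0\le W_k''\le kI$. Let $V_k$ be given by (a), translated so that $\mu_k=e^{-V_k}dx$ is centred. The constants $c,C>0$ below do not depend on $k$ or on the unit vector $\theta$.

Let $m(t)=\mu_k(\inner{x,\theta}>t)$. By essential continuity, $e^{-V_k}$ is absolutely continuous on almost every line parallel to $\theta$. Since $\int e^{c\abs y}d\nu_k\le C$, Jensen's inequality gives, for almost every $t$ with $m(t)>0$,
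\[
-m'(t)=\int_{\{\inner{x,\theta}>t\}}\inner{V_k',\theta}\,d\mu_k\le C\,m(t)\log\frac e{m(t)}.
\]
Gr\"unbaum's inequality says that $m(0)\ge1/e$. Therefore
\begin{equation}\label{eq:halfspace}
\mu_k(\inner{x,\theta}>t)\ge\exp(-2e^{Ct}),\qquad t\ge0.
\end{equation}
The convex support of $\mu_k$ is thus $\R^n$, so $V_k$ is finite and locally Lipschitz. As $V_k'$ is the Brenier map from $\mu_k$ to $\nu_k$, repeated use of (b) shows that $V_k$ is smooth. By (c), $V_k''\ge I/k$. Hence $V_k\in\cV_0$.

An isotropic log-concave density $p$ satisfies $c_n\mathbf 1_{\{\abs x\le c_n\}}\le p\le C_ne^{-c_n\abs x}$, see \cite[\S5]{LV07}. So $\int\abs{\partial_\theta p}\,dx=2\int_{\theta^\perp}\sup_tp(x+t\theta)\,dx$ lies between two positive constants depending only on $n$. If $\Sigma_k$ is the covariance of $\mu_k$, it follows that $\abs{\Sigma_k^{-1/2}\theta}$ is comparable to
\[
\int\abs{\inner{V_k',\theta}}\,d\mu_k=\int\abs{\inner{y,\theta}}\,d\nu_k\in[c,C].
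\]
Thus $cI\le\Sigma_k\le CI$ and $V_k(x)\ge c\abs x-C$. In particular $\mu_k(V_k>T)\le Ce^{-T/2}$. Given $t\ge0$, by \eqref{eq:halfspace} there is $T$ independent of $k$ such that the closed convex set $\{V_k\le T\}$ meets all the half-spaces $\{\inner{x,\theta}>t\}$. It then contains the centred ball of radius $t$.

So the $V_k$ are locally uniformly bounded, and a subsequence converges locally uniformly to a finite convex function $V_\infty$. Then $V_k'\to V_\infty'$ almost everywhere, and by dominated convergence $V_\infty$ has moment measure $\nu_V$. By (a), $V_\infty$ is a translate of $V$, and we translate the $V_k$ accordingly.
\end{proof}

\begin{lemma}\label{lem:dense}
If $V$ is as in Theorem~\ref{thm:main}(ii), then $\cC^1_c(\R^n)$ is dense in $\cD$ for the norm $(\norm f_2^2+\cE(f))^{1/2}$.
\end{lemma}

\begin{proof}
The set $\Omega^*$ is the interior of the domain of $V^*$, so it is convex, and it contains $0$. Fix $\eta\in(0,1/2)$. Let $L\subset\Omega^*$ be a smooth convex body with $0$ in its interior and with gauge $r$. Take $L$ so large that $\nu_V(L)\ge1-\eta$ and $\int(r-1)_+d\nu_V\le\eta$. By convexity of $W$,
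\[
\nu_V((1-\eta)L)\ge(1-\eta)^ne^{-\eta(W(0)-\inf W)}\nu_V(L)\ge1-C\eta,
\]
where $C$ depends only on $V$. Let $\chi=\min(1,(1-r)_+/\eta)$. The vector field $u=\eta^{-1}((1-\chi)r')\circ V'$ is bounded and locally Lipschitz on $\R^n$. Since $r''\ge0$, it satisfies $\dv u\ge\Gamma(\chi\circ V')$. Integrating by parts against Euclidean cutoffs and using Fatou's lemma, we get
\[
\cE(\chi\circ V')\le\int\inner{u,V'}\,d\mu_V=\frac1\eta\int(1-\chi)\,r\,d\nu_V\le C+1.
\]
Letting $\eta\to0$ and $L\uparrow\Omega^*$ produces compactly supported Lipschitz functions $0\le\chi_j\le1$ on $\R^n$, of bounded energy, which equal $1$ on larger and larger balls. Along a subsequence their gradients have disjoint supports. The averages $\zeta_N=N^{-1}\sum_{j\le N}\chi_j$ then satisfy $\zeta_N\to1$ pointwise and $\cE(\zeta_N)\to0$. Hence $\zeta_Nf\to f$ in $\cD$ for bounded $f\in\cD$. Truncation and mollification finish the proof.
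\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We must show that $\gamma_0\min_{\sigma\in\R,\theta\in\R^n}\norm{f-\sigma-f_\theta}_2^2\le\delta(f)$ on $\cD$. By Lemma~\ref{lem:dense} we may assume that $f\in\cC_c^1(\R^n)$. Then $f=F(V')$ with $F\in\cC_c^1(\Omega^*)$, and we extend $F$ by zero. With $V_k$ as in Lemma~\ref{lem:approx}, Item (i) applied to $F(V_k')$ gives
\[
\Var_{\nu_k}(F)+\gamma_0\min_{\sigma,\theta}\int(F-\sigma-\inner{\theta,y})^2d\nu_k\le\int\inner{V_k''F'(V_k'),F'(V_k')}\,e^{-V_k}dx.
\]
The left side converges to the same expression for $\nu_V$, because $\nu_k\to\nu_V$ weakly and the covariances converge to an invertible matrix.

On the right side, $V_k'\to V'$ locally uniformly. The functions $F'(V_k')$ are eventually supported in a fixed ball, since the minimisers of $V_k-\inner{y,\cdot}$ converge to that of $V-\inner{y,\cdot}$, uniformly for $y$ in the support of $F$. The positive matrix-valued measures $V_k''dx$ converge to $V''dx$ as distributions, hence weakly against continuous functions of compact support. So the right side tends to $\cE(f)$.
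\end{proof}

\section{The super-Brascamp-Lieb inequality: threshold and counterexamples}

For $\kappa\ge1$, condition \eqref{eq:kappa} no longer gives positive Bakry-\'Emery curvature. The super-Brascamp-Lieb inequality nevertheless survives up to $\kappa=3$.

\begin{theorem}\label{thm:super}
Let $-1\le\kappa<3$.
\begin{itemize}
\item[(i)] For each $\beta>\beta_\kappa$ there is $s=s(\kappa,\beta)<\infty$ such that \eqref{eq:SBL} holds for all $V\in\cV_\kappa$, in every dimension, and all $f\in\cD$.
\item[(ii)] If $V\in\cV_\kappa$ is a potential in dimension $n$, then \eqref{eq:L2} holds with
\[
C_2=\left(\frac{22+16\,C_1(n)}{3-\kappa}\right)^2.
\]
\end{itemize}
\end{theorem}

\subsection{The optimal energy coefficient}

The idea is that if an approximate eigenfunction of $A$ is concentrated on a small set, then so is the length of its gradient. Comparing the two Rayleigh quotients restricts the eigenvalue.

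\begin{lemma}\label{lem:kato}
Let $V\in\cV_\kappa$, $f\in\Dom(A)$ and $h=\sqrt{\Gamma(f)}$. Let $\hat f=\max(-1,\min(f,1))$. Then $h\in\cD$ and
\begin{align}
2\sqrt{\cE(h)}&\le\sqrt{\norm{Af}_2^2+\kappa\,\cE(f)}+\sqrt{\norm{Af}_2^2-\cE(f)},\label{eq:kato}\\
\norm h_1&\le\left(\int\hat f\,Af\,d\mu_V\right)^{1/2}+\sqrt{\cE(f)\norm f_1}.\label{eq:interp}
\end{align}
\end{lemma}

\begin{proof}
For smooth $f$, put $v=\tau^{-1/2}f'=\tau^{1/2}F'$, so that $h=\abs v$. Differentiating $\Gamma(f)=\inner{f',F'}$ in $x$ gives
\begin{equation}\label{eq:gradGamma}
\tau^{-1/2}\,\Gamma(f)'=(Hf+Kf)\,v.
\end{equation}
Hence $2\sqrt{\Gamma(h)}\le\abs{Hf}+\abs{Kf}$ almost everywhere. For $f\in\cC_c^\infty$, \eqref{eq:kato} now follows from Lemma~\ref{lem:bochner}. It extends to $\Dom(A)$ by approximation in the graph norm, since $\cE$ is lower semicontinuous on $L^2(\mu_V)$.

For \eqref{eq:interp}, note that $\int_{\{\abs f\le1\}}\Gamma(f)\,d\mu_V=\int\hat f\,Af\,d\mu_V$ and $\mu_V(\abs f>1)\le\norm f_1$. Apply the Cauchy-Schwarz inequality on $\{\abs f\le1\}$ and on its complement.
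\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}(i)]
For $\eta>0$ let
\[
\Lambda(\eta)=\inf\left\{\cE(f):V\in\cV_\kappa,\ f\in\cD,\ \norm f_2=1,\ \norm f_1\le\eta\right\},\qquad\Lambda=\lim_{\eta\downarrow0}\Lambda(\eta).
\]
The infimum runs over all dimensions. By \eqref{eq:BL}, $\Lambda\in[1,\infty]$. If $\beta>1/\Lambda$, choose $\eta$ with $\Lambda(\eta)\ge1/\beta$. Distinguishing the cases $\norm f_1\le\eta\norm f_2$ and $\norm f_1>\eta\norm f_2$, we obtain \eqref{eq:SBL} with $s=\eta^{-2}$. It therefore suffices to show that $1/\Lambda\le\beta_\kappa$, and we may assume $\Lambda<\infty$.

Choose $V_k\in\cV_\kappa$ and $f_k$ with $\norm{f_k}_2=1$, $\norm{f_k}_1\to0$ and $\cE(f_k)\to\Lambda$. Norms, energies and operators applied to a function with index $k$ are those of $V_k$. By the definition of $\Lambda$,
\begin{equation}\label{eq:minimal}
\norm{u_k}_1\to0\ \text{ and }\ \norm{u_k}_2\to c>0\quad\Longrightarrow\quad\liminf_k\cE(u_k)\ge\Lambda c^2.
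\end{equation}
The spectral measures of the $f_k$ are probability measures on $[0,\infty)$ with bounded first moments. Along a subsequence they converge weakly to a probability measure $m$ with $\int\lambda\,dm\le\Lambda$. Since $\norm{e^{-A}f_k}_1\le\norm{f_k}_1$, we may take $u_k=e^{-A}f_k$ in \eqref{eq:minimal}, which gives $\int(\lambda-\Lambda)e^{-2\lambda}dm\ge0$. Consequently
\[
\int(\lambda-\Lambda)\left(e^{-2\lambda}-e^{-2\Lambda}\right)dm(\lambda)\ge0.
\]
The integrand is negative for $\lambda\ne\Lambda$, so $m$ is the point mass at $\Lambda$. Thus $g_k=e^{\Lambda}e^{-A}f_k$ satisfies
\[
\norm{g_k}_1\to0,\qquad\cE(g_k)\to\Lambda,\qquad\norm{Ag_k}_2\to\Lambda.
\]
Let $h_k=\sqrt{\Gamma(g_k)}$, so that $\norm{h_k}_2^2\to\Lambda$. As $\norm{\hat g_k}_2^2\le\norm{g_k}_1$, inequality \eqref{eq:interp} shows that $\norm{h_k}_1\to0$. By \eqref{eq:minimal}, $\liminf\cE(h_k)\ge\Lambda^2$. Passing to the limit in \eqref{eq:kato} and dividing by $\Lambda$, we arrive at
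\[
2\le\sqrt{1+\kappa t}+\sqrt{1-t},\qquad t=1/\Lambda\in(0,1].
\]
The right side is a strictly concave function of $t\in[0,1]$, with value $2$ and slope $(\kappa-1)/2$ at $t=0$. For $\kappa\le1$ this is a contradiction, so $\Lambda=\infty$ in that case. For $1<\kappa<3$ its value at $t=\beta_\kappa$ is $\frac{3\kappa-1}{\kappa+1}+\frac{3-\kappa}{\kappa+1}=2$, and hence $1/\Lambda\le\beta_\kappa$.
\end{proof}

\subsection{Stability up to the threshold}

We now follow the strategy of \cite{BQR26} and improve \eqref{eq:L1} to an $L^2$-estimate. To obtain the right dependence on $\kappa$, we compare the $L^1$ and $L^2$ norms only on the spectral subspace near $1$. We first check that the functions $f_\theta$ are square integrable, which is false in general for $\kappa=3$. The differential inequality in the proof is of the kind used by Klartag and Kolesnikov \cite{KK15}.

\begin{lemma}\label{lem:fisher}
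If $V\in\cV_\kappa$ with $\kappa<3$, then $f_\theta\in\ker(A-1)$ for all $\theta\in\R^n$.
\end{lemma}

\begin{proof}
Let $\abs\theta=1$, $q=\Gamma(f_\theta)=\inner{V''\theta,\theta}$ and $\ell=\log q$. The restriction $v$ of $V$ to a line parallel to $\theta$ satisfies
\[
\int\abs{v'}e^{-v}\le2\sup e^{-v},\qquad\int\frac{v''}{1+v'^2}\,e^{-v}\le\pi\sup e^{-v}.
\]
Since $e^{-V}$ decays exponentially, $f_\theta$ and $q/(1+f_\theta^2)$ belong to $L^1(\mu_V)$. Hence $\ell_+\in L^2(\mu_V)$.

Differentiating \eqref{eq:MA} twice in the direction $\theta$ and using \eqref{eq:A} gives
\[
-Aq=\abs{Hf_\theta}^2+\inner{W''\tau\theta,\tau\theta}-q\ge\abs{Hf_\theta}^2-(1+\kappa)q.
\]
As $Kf_\theta=0$, identity \eqref{eq:gradGamma} yields $\Gamma(q)\le q\abs{Hf_\theta}^2$. Therefore $A\ell=Aq/q+\Gamma(q)/q^2\le1+\kappa$.

Fix $N>0$. Let $\phi,\psi$ be the $\cC^1$ functions which equal $e^t$ and $e^{t/2}$ for $t\le N$ and are affine for $t\ge N$. Then $4\psi'^2=\phi'$ and $\phi\le\psi^2\le e^t$. By completeness there are compactly supported Lipschitz cutoffs $0\le\chi_j\uparrow1$ with $\Gamma(\chi_j)\le j^{-2}$. Multiply $A\ell\le1+\kappa$ by $\chi_j^2\phi(\ell)$ and integrate. With $X_j=\int\chi_j^2\phi'(\ell)\Gamma(\ell)\,d\mu_V$, this gives
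\[
X_j\le(1+\kappa)\int\phi(\ell)\,d\mu_V+\frac2j\left(X_j\int\frac{\phi(\ell)^2}{\phi'(\ell)}\,d\mu_V\right)^{1/2}.
\]
The integrals are finite because $\ell_+\in L^2$. Letting $j\to\infty$ shows that $h=\psi(\ell)\in L^2$ satisfies $4\cE(h)\le(1+\kappa)\norm h_2^2$. By \eqref{eq:BL} and $h\le\sqrt q$, for every $T>0$,
\[
\tfrac12\sqrt{3-\kappa}\,\norm h_2\le\norm h_1\le T+\mu_V(q>T^2)^{1/2}\norm h_2.
\]
For $T$ large, this bounds $\norm h_2$ independently of $N$. Thus $\cE(f_\theta)=\int q\,d\mu_V<\infty$. Applying \eqref{eq:BL} to truncations of $f_\theta\in L^1$ shows that $f_\theta\in L^2$. Since $Af_\theta=f_\theta$ pointwise and $A$ is essentially self-adjoint, $f_\theta\in\ker(A-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}(ii)]
Put $\eta=3-\kappa\in(0,4]$. Let $\eps>0$ satisfy $(22+16C_1)\sqrt\eps<\eta$, where $C_1=C_1(n)$; in particular $\eps\le\min(1,\eta)$. By Lemma~\ref{lem:gap} it suffices to show that the spectral subspace of $A$ for $(1,1+\eps]$ is trivial.

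Suppose that it contains $f\ne0$. Then $f$ has mean zero and $\delta(f)\le\eps\norm f_2^2$. Inequality \eqref{eq:L1} extends to $\cD$ by density, and provides $\theta$ with $\norm{f-f_\theta}_1\le C_1\sqrt\eps\,\norm f_2$. By Lemma~\ref{lem:fisher}, $f_\theta$ is orthogonal to $f$. So $g=(f-f_\theta)/\norm{f-f_\theta}_2$ satisfies $\norm g_1\le C_1\sqrt\eps$, and it lies in the spectral subspace for $[1,1+\eps]$. It follows that
\[
\cE(g)\ge1,\qquad\norm{Ag}_2^2\le(1+\eps)\cE(g),\qquad\int\hat g\,Ag\,d\mu_V\le\norm g_1+\eps.
\]
Let $h=\sqrt{\Gamma(g)}$. By \eqref{eq:kato},
\[
4\cE(h)\le\left(\sqrt{4-\eta+\eps}+\sqrt\eps\right)^2\cE(g)\le(4-\eta+6\sqrt\eps)\,\cE(g).
\]
Since $\norm h_2^2=\cE(g)$, the Brascamp-Lieb inequality for $h$ and \eqref{eq:interp} give
\[
\tfrac14(\eta-6\sqrt\eps)\,\cE(g)\le\norm h_1^2\le4\,\cE(g)\left(\norm g_1+\eps\right).
\]
Hence $\eta\le(22+16C_1)\sqrt\eps$, a contradiction.
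\end{proof}

\subsection{Gamma distributions}

Both parts of Theorem~\ref{thm:super} are already sharp in dimension one. Products with Gaussian measures give the same conclusions in every dimension.

\begin{proposition}\label{prop:gamma}
Let $1<\kappa\le3$, $a=2/(\kappa-1)$, and $d\mu_V\propto x^ae^{-x}dx$ on $(0,\infty)$. Then $V\in\cV_\kappa$. If $\beta<\beta_\kappa$, then \eqref{eq:SBL} fails for every $s$. Any constant in \eqref{eq:L2} satisfies $C_2\ge8(\kappa-1)/(3-\kappa)^2$, and for $\kappa=3$ there is no finite constant.
\end{proposition}

\begin{proof}
The metric $V''=a/x^2$ is complete on $(0,\infty)$. With $z=1-y=a/x$ we have $\tau=z^2/a$ and $W=a/z+(a+2)\log z+\mathrm{const}$. Thus $\tau W''=2/z-1-2/a\ge-\kappa$.

Fix a nonzero $\phi\in\cC_c^\infty(-2,-1)$, and let $f_j$ be the multiple of $x^{-(a+1)/2}\phi(j^{-1}\log x)$ with $\norm{f_j}_2=1$. Since $\cE(f)=a^{-1}\int(xf')^2d\mu_V$, the substitution $x=e^{jt}$ shows that
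\[
\cE(f_j)\to\frac{(a+1)^2}{4a}=\frac1{\beta_\kappa}.
\]
The measure of the support of $f_j$ tends to zero, so $f_j\to0$ in $L^1$ and weakly in $L^2$. Hence \eqref{eq:SBL} forces $\beta\ge\beta_\kappa$. Moreover $\inf_\theta\norm{f_j-\int f_j\,d\mu_V-f_\theta}_2\to1$, while
\[
\delta(f_j)\to\frac1{\beta_\kappa}-1=\frac{(3-\kappa)^2}{8(\kappa-1)}.\qedhere
\]
\end{proof}

\subsection{The entropic inequality does not give dimension-free stability}

For $\kappa<1$, the potentials in $\cV_\kappa$ satisfy both \eqref{eq:EBL} and \eqref{eq:L2} with dimension-free constants. We end by showing that the second property does not follow from the first.

\begin{theorem}\label{thm:example}
Let $n=2m\ge12$, and for $x=(x_1,x_2)\in\R^m\times\R^m$ let
\[
V(x)=\log\left(e^{\abs{x_1}^2/2}+e^{\abs{x_2}^2/2}\right)+\mathrm{const}.
\]
Then \eqref{eq:EBL} holds with $C=37$ for all locally Lipschitz $f\in\cD$, and hence so does \eqref{eq:SBL} with $\beta=37/\log s$, $s>1$. However, any constant in \eqref{eq:L2} satisfies $C_2\ge(n-10)/16$.
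\end{theorem}

\begin{proof}
Put $t=(\abs{x_1}^2-\abs{x_2}^2)/2$, $v=t'=(x_1,-x_2)$, $p_1=1/(1+e^{-t})$ and $p_2=1-p_1$. Then
\begin{equation}\label{eq:hess}
V'=(p_1x_1,p_2x_2),\qquad V''=\diag(p_1I,p_2I)+p_1p_2\,v\otimes v>0.
\end{equation}
Let $\mu_0$ be the probability measure with density proportional to $\exp(-\max_i\abs{x_i}^2/2)$. The ratio $w=d\mu_V/d\mu_0$ satisfies $\sup w\le2\inf w\le2$. Write $\mu_0=\frac12(\mu_++\mu_-)$, where $\mu_\pm$ is $\mu_0$ conditioned on $\{\pm t>0\}$.

Let $r,\omega,\xi$ be independent. Here $r$ is distributed as the norm of a standard Gaussian vector in $\R^{2m}$, and $\omega$, $\xi$ are uniform on $S^{m-1}$, $S^{m+1}$ respectively. Set $x_1=r\omega$ and $(x_2,x_3)=r\xi\in\R^m\times\R^2$. The first $m$ coordinates of $\xi$ are uniformly distributed in the unit ball, so $(x_1,x_2)$ has law $\mu_+$. In this parametrisation $t=\abs{x_3}^2/2$, and $p_1p_2\,dt^2\le2te^{-t}\abs{dx_3}^2\le\abs{dx_3}^2$. By \eqref{eq:hess}, the pull-back of the metric $V''$ is at most
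\[
\abs{dx_1}^2+\abs{dx_2}^2+\abs{dx_3}^2=2\,dr^2+r^2\abs{d\omega}^2+r^2\abs{d\xi}^2.
\]
Therefore, for $f$ bounded and locally Lipschitz, regarded as a function of $(r,\omega,\xi)$,
\begin{equation}\label{eq:lip}
\tfrac12(\partial_rf)^2+r^{-2}\left(\abs{\nabla_\omega f}^2+\abs{\nabla_\xi f}^2\right)\le\Gamma(f).
\end{equation}

On $S^k$, $k\ge2$, with its uniform probability measure, the entropy-energy inequality \cite[Theorem~6.8.1]{BGL14} states that $\Ent(f^2)\le\frac k2\log\big(1+\frac4{k(k-1)}\int\abs{\nabla f}^2\big)$ when $\int f^2=1$. Since $\log(1+z)\le\log\lambda+z/\lambda$ for $\lambda\ge1$, it implies
\[
\Ent(f^2)\le\frac2{(k-1)\lambda}\int\abs{\nabla f}^2+\frac k2\log\lambda\int f^2,\qquad\lambda\ge1.
\]
Apply this for fixed $r$, with $k=m\pm1$ and $\lambda=\max(1,r^2/(4m))$. By tensorisation of entropy,
\[
\Ent_{\mu_+}(f^2)\le\E\Ent_r(f^2)+16\,\E\left[r^{-2}\left(\abs{\nabla_\omega f}^2+\abs{\nabla_\xi f}^2\right)\right]+\E\left[(r^2/4-m)_+f^2\right].
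\]
We have $\E e^{(r^2/4-m)_+}\le1+(2/e)^m\le2$. By the variational formula for entropy in the variable $r$, the last term is therefore at most $\E\Ent_r(f^2)+\log2\;\E f^2$. The Gaussian log-Sobolev inequality gives $\E\Ent_r(f^2)\le2\,\E(\partial_rf)^2$. With \eqref{eq:lip} we conclude that
\[
\Ent_{\mu_+}(f^2)\le16\int\Gamma(f)\,d\mu_++\log2\int f^2d\mu_+,
\]
and the same holds for $\mu_-$ by symmetry.

We glue the two halves as in \cite[\S3.3]{BQR26}, using
\[
\Ent_{\mu_0}(f^2)\le\tfrac12\Ent_{\mu_+}(f^2)+\tfrac12\Ent_{\mu_-}(f^2)+\log2\int f^2d\mu_0.
\]
The Holley-Stroock bound $\Ent_{\mu_V}\le(\sup w)\Ent_{\mu_0}$ then yields
\[
\Ent_{\mu_V}(f^2)\le32\,\cE(f)+4\log2\,\norm f_2^2.
\]
Rothaus' lemma \cite[Lemma~5.1.4]{BGL14} states that $\Ent(f^2)\le\Ent((f-\int f)^2)+2\Var(f)$. Together with \eqref{eq:BL} it gives \eqref{eq:EBL} with $C=34+4\log2<37$. Unbounded $f$ are handled by truncation.

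For the lower bound on $C_2$, take $f=p_1-p_2=\tanh(t/2)$. It has mean zero, as one sees by exchanging $x_1$ and $x_2$. It is even while each $f_\theta$ is odd, so $\norm{f-f_\theta}_2\ge\norm f_2$ for all $\theta$. Since $f'=2p_1p_2v$ and $V''\ge p_1p_2\,v\otimes v$, we have $\Gamma(f)\le4p_1p_2=1-f^2$. Hence
\[
\delta(f)\le\eps\coloneqq1-2\norm f_2^2.
\]
Let $S=\abs x^2/2$. The vector field $u=fv/S$ is bounded and locally Lipschitz, with
\[
\dv u=1-f^2-\frac{2ft}{S^2},\qquad\inner{u,V'}=f^2+\frac{ft}S.
\]
These two functions have the same integral against $\mu_V$. In the parametrisation of $\mu_+$ we have $S\ge r^2/2$, and $\abs{x_3}^2/r^2$ is independent of $r$ with mean $2/(m+2)$. Also $\E\,r^{-2}=1/(2m-2)$. Therefore
\[
\eps=\int\frac{ft}S\left(1+\frac2S\right)d\mu_V\le2\,\E\left[\frac{\abs{x_3}^2}{r^2}\left(1+\frac4{r^2}\right)\right]=\frac{4(m+1)}{(m+2)(m-1)}\le\frac4{m-1}.
\]
If \eqref{eq:L2} holds, then $(1-\eps)/2=\norm f_2^2\le C_2\eps$, and so $C_2\ge(m-5)/8=(n-10)/16$.
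\end{proof}

\begin{remark}
Some points are left open. We do not know whether the dependence on $n$ in Theorem~\ref{thm:super}(ii) is necessary for $1\le\kappa<3$, nor whether completeness can be dropped when $\kappa>0$. The constant $s(\kappa,\beta)$ in Theorem~\ref{thm:super}(i) comes from a limiting argument and is not explicit. For the best constant in Theorem~\ref{thm:main}(ii) we have only the bounds $5/3$ and $2+2\sqrt2$.
\end{remark}

\end{document}
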